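\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}[Rem]{Definition}
\newtheorem{Not}[Rem]{Notation}
\newtheorem{Exa}[Rem]{Example}
\theoremstyle{plain}
\newtheorem{Thm}[Rem]{Theorem}
\newtheorem{Lem}[Rem]{Lemma}
\newtheorem{Kor}[Rem]{Corollary}
\newtheorem{Alg}[Rem]{Algorithm}
\newtheorem{Prp}[Rem]{Proposition}
\numberwithin{equation}{section}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}

\title{The optimal rate of convergence to the self-justifying Elo rating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The self-justifying Elo rating is the limit of an iteration that contracts the $\ell_1$ norm. We construct faster iterations and prove lower bounds, in every norm $\ell_q$ with $1\leq q\leq2$. For ratings of bounded range, this determines the optimal number of steps of a fixed-coefficient iteration up to a constant factor, in all parameters at once. If $n$ players play of order $D$ games each, a fixed reduction of the $\ell_1$ error takes of order $\min\{D,\sqrt{D\ln n}\}$ steps. In $\ell_q$, the best bound independent of $n$ is of order $D^\alpha$ with $\alpha=\pi/(2\pi-2\arcsin(2/q-1))$.
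\end{abstract}

\section{Introduction}

Langholf \cite{Lan} calls a rating of $n$ players self-justifying if it is a fixed point of the Elo map. His main result (\cite{Lan}, theorem 3.3) says that there is exactly one such rating, and that a damped iteration of the Elo map approaches it geometrically: each step multiplies the $\ell_1$ error by at most $G/(G+1)$, for an explicit number $G$. In this statement, $G$ can be replaced by any bound $D\geq1$ for the \emph{load}, which is proportional to the largest number of points contested by one player (remark \ref{RemKnown}). So $\mathcal{O}(D\ln(1/\eps))$ evaluations of the Elo map reduce the error by a factor $\eps$. We ask how many evaluations an iteration really needs.

The self-justifying rating is the Bradley--Terry estimate with a Gaussian prior, and so it minimises a strongly convex function. This explains its existence and uniqueness, which hold in much more general models \cite{FFHV}. For the Bradley--Terry model with a Gamma prior, Vojnovic, Yun and Zhou \cite{VYZ} analyse gradient descent and MM iterations; their bounds are again linear in the load. Nesterov's method \cite{Nes} needs only $\mathcal{O}(\sqrt D\ln(1/\eps))$ steps, but it controls the Euclidean error, and conversion to $\ell_1$ costs a factor $\sqrt n$ in precision. For $\ell_1$, and for every fixed $\ell_q$ with $q<2$, the best bound that we know from earlier work is therefore of order
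\begin{equation}\label{old}
\min\left\{D\ln(1/\eps),\ \sqrt D\ln(n/\eps)\right\}.
\end{equation}

We will see that (\ref{old}) is not optimal. For $1\leq q\leq2$, put
\begin{equation}\label{angles}
\theta:=\arcsin\left(\frac2q-1\right),\qquad\alpha:=\frac{\pi}{2(\pi-\theta)}\in\left[\frac12,1\right],\qquad L:=\ln\frac1\eps .
\end{equation}
The correct rate is
\begin{equation}\label{rate}
\Phi_q:=L\cdot\min\left\{D^\alpha,\ \sqrt D\cdot\left(1+\frac{\ln n}{L}\right)^{\theta/\pi}\right\},
\end{equation}
in the following sense.
\begin{enumerate}[(1)]
\item If no player's initial error exceeds $B\geq1$, then an iteration with $\mathcal{O}(\Phi_q+(2-q)\sqrt D\ln B)$ steps reduces the $\ell_q$ error by the factor $\eps$ (theorem \ref{ThmUp}). Its coefficients are fixed in advance, and it need not start near the solution. For the usual initial rating $0$, one can always take $B=4D$.
\item Every iteration with fixed coefficients needs $\Omega(\Phi_q)$ steps, already for $B=1$ (theorem \ref{ThmLow}). The constants in both bounds are absolute, and no relation between $n$, $D$, $\eps$ and $q$ is assumed.
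\item In Langholf's norm, the rate is $\Phi_1=\min\{DL,\sqrt{DL\ln(n/\eps)}\}$. For $n\geq4\Phi_1^2$, the lower bound extends to methods that choose their coefficients adaptively (theorem \ref{ThmAdapt}).
\item For the initial rating $0$ and arbitrary competition results, the best bound independent of $n$ is of order $D^\alpha L$ (corollary \ref{KorSharp}). For every $1<q<2$, this improves the bound $DL$ by a power of $D$. For $q=1$, it shows that any acceleration must depend on the number of players.
\end{enumerate}

The upper bound rests on the observation that one Newton step turns a small Euclidean residual into a small $\ell_q$ error, with no loss in $n$ or $D$ (lemma \ref{LemNewton}). We use a short Euclidean phase only to choose the point of linearisation. The linear system is then solved \emph{from the original initial rating}, with a polynomial adapted to $\ell_q$. The lower bounds come from competitions arranged in layers of slowly growing size.

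Several ingredients are known. The angle $\theta$ is that of the sector inequality of Liskevich and Perelmuter \cite{LP}. The use of conformal maps and Faber polynomials to accelerate linear iterations is classical (see \cite{Nev}), and Eskenazis and Ivanisvili \cite{EI} obtain exponents of a similar form for polynomial inequalities on the Hamming cube. Our degree reduction uses the Chebyshev expansion of monomials (\cite{Car}; \cite{SV}, chapter 3; \cite{MMS}, section 8.4). The layered competitions imitate homogeneous trees, whose $\ell_q$ spectra are ellipses \cite{FP}.

Some limits should be stated. The two bounds do not match when $(2-q)\sqrt D\ln B$ is much larger than $\Phi_q$, and we do not know whether this term is needed. We count evaluations of the Elo map in exact arithmetic. Finally, the lower bounds concern iterations of that map. They do not restrict algorithms that process the whole result graph by other means, such as the almost-linear time method for convex flows in \cite{CKL}.

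\section{Preliminaries}

\begin{Not}[Ratings, residual, load]
There are $n\geq2$ players. A \emph{rating} is an element of $\mathcal{R}:=\{x\in\mathbb{R}^n\mid\sum_ix_i=0\}$. A \emph{competition result} is a non-negative $n\times n$ matrix $p$ with zero diagonal. Given $p$ and a parameter $k>0$, we write $w_{ij}:=k(p_{ij}+p_{ji})$ and $\sigma(t):=1/(1+e^{-t})$. The \emph{Elo map} and the \emph{residual} are
\[
elo^{cl}_k(x,p):=\Big(\sum_j\big(kp_{ij}-w_{ij}\,\sigma(x_i-x_j)\big)\Big)_i\in\mathcal{R},\qquad F(x):=x-elo_k^{cl}(x,p)
\]
for $x\in\mathbb{R}^n$. The \emph{self-justifying rating} $x^*\in\mathcal{R}$ is the unique zero of $F$. The \emph{load} of $(k,p)$ is $\frac14\max_i\sum_jw_{ij}$. It is at most Langholf's number $G=\frac{n-1}4\max_{i,j}w_{ij}$. If the load is at most $D$, then $\abs{kp_{ij}-w_{ij}\sigma(t)}\leq w_{ij}$ gives
\begin{equation}\label{range}
\norm{x^*}_\infty\leq4D .
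\end{equation}
\end{Not}

\begin{Not}[Parameters]
Throughout, $1\leq q\leq2$, $D\geq1$, $B\geq1$ and $0<\eps\leq\frac1{10}$. The letters $C$ and $c$ denote positive absolute constants, whose values may change. We use (\ref{angles}) and (\ref{rate}). Since $1-\frac1{2\alpha}=\frac\theta\pi$, we have
\begin{equation}\label{scale}
\Phi_q=LR^\alpha\sqrt{D/R}\qquad\text{with}\qquad R:=\min\left\{D,\ \left(1+\frac{\ln n}L\right)^{1/\alpha}\right\}\in[1,D].
\end{equation}
Note that $LR^\alpha\leq\ln(n/\eps)$, with equality if $R<D$. As functions of $L$, the rate $\Phi_q$ is increasing and $\Phi_q/L$ is non-increasing.
\end{Not}

\begin{Def}[Laplacians]
A \emph{Laplacian} is a matrix $\Lambda$ with $(\Lambda v)_i=\sum_{j\neq i}a_{ij}(v_i-v_j)$ for some weights $a_{ij}=a_{ji}\geq0$. We write $\Lap(n,D)$ for the set of $n\times n$ Laplacians with $\sum_{j\neq i}a_{ij}\leq D$ for all $i$. For a matrix, $\norm{.}_q$ is the operator norm on complex $\ell_q$.
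\end{Def}

\begin{Rem}[Contraction and convexity]\label{RemKnown}
For $\Lambda\in\Lap(n,D)$, the matrix $S=I-\Lambda/D$ is symmetric and stochastic. Expanding $(I+\Lambda)^{-1}$ in powers of $S$, we see that
\begin{equation}\label{basic}
\norm{S}_r\leq1,\qquad\norm{\Lambda}_r\leq2D,\qquad\norm{(I+\Lambda)^{-1}}_r\leq1\qquad(1\leq r\leq\infty).
\end{equation}
The eigenvalues of $\Lambda$ lie in $[0,2D]$, and every point of this interval occurs for $n=2$.

Let the load be at most $D$. Then $F'(x)=I+\Lambda_x$, where $\Lambda_x\in\Lap(n,D)$ has the weights $w_{ij}\sigma'(x_i-x_j)$. Langholf's map $x\mapsto x-(1-\xi)F(x)$ with $\xi=\frac D{D+1}$ has derivative $\xi(I-\Lambda_x/D)$, so it contracts every $\ell_q$ norm by the factor $\xi$. Moreover, $F$ is the gradient of
\[
E(x):=\tfrac12\norm{x}_2^2+k\sum_{i,j}p_{ij}\ln\left(1+e^{x_j-x_i}\right),
\]
whose Hessian has its eigenvalues in $[1,1+2D]$. In particular, $\norm{x-x^*}_2\leq\norm{F(x)}_2$.
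\end{Rem}

\begin{Def}[Schemes]
A \emph{scheme} of length $T$ is a family of real numbers $(\gamma_{lj})_{0\leq j<l\leq T}$. Applied to $(k,p)$ and an initial rating $y\in\mathcal{R}$, it produces the ratings
\[
x^0:=y,\qquad x^l:=y-\sum_{j<l}\gamma_{lj}F(x^j)\qquad(1\leq l\leq T).
\]
Its output is $x^T$. We let $T_q(n,D,B,\eps)$ be the least length of a scheme that guarantees
\begin{equation}\label{goal}
\norm{x^T-x^*}_q\leq\eps\cdot\norm{y-x^*}_q
\end{equation}
for all $(k,p)$ of load at most $D$ and all $y\in\mathcal{R}$ with $\norm{y-x^*}_\infty\leq B$.
\end{Def}

Schemes are the fixed-step first-order methods of optimisation theory (\cite{KF}, section 2.2). They include Langholf's iteration and the usual momentum methods. Running one scheme on the output of another gives a scheme, and the lengths add.

\begin{Rem}[Approximation theory]\label{RemTools}
We use three classical facts.
\begin{enumerate}[(i)]
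\item\label{Bern} (Bernstein.) If a polynomial $Q$ of degree at most $d$ satisfies $\abs Q\leq M$ on $[a,b]$, then
\[
\abs{Q(\mu)}\leq M\exp\left(d\cdot\arcosh\frac{\abs{\mu-a}+\abs{\mu-b}}{b-a}\right)\qquad(\mu\in\mathbb{C}).
\]
\item\label{Mono} (\cite{SV}, theorem 3.3.) For integers $l,d\geq1$, there is a real polynomial $\pi_{l,d}$ of degree at most $d$ with $\abs{t^l-\pi_{l,d}(t)}\leq2e^{-d^2/(2l)}$ on $[-1,1]$. We put $\pi_{0,d}:=1$.
\item\label{Faber} (\cite{KP}, theorem 2.) Let $K\subset\mathbb{C}$ be compact and convex with non-empty interior. Let $\chi$ map its exterior conformally onto the exterior of the unit disc, with $\chi(\infty)=\infty$ and $\chi'(\infty)>0$. The Faber polynomial $f_N$, i.e. the polynomial part of $\chi^N$, satisfies $\abs{f_N-\chi^N}\leq1$ outside $K$. Hence $\abs{f_N}\leq2$ on $K$.
\end{enumerate}
\end{Rem}

\section{Construction}

\begin{Lem}[Euclidean phase]\label{LemEuclid}
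For $0<\eta\leq1/e$, there is a scheme of length at most $C\sqrt D\ln(1/\eta)$ whose output $z$ satisfies $\norm{F(z)}_2\leq\eta\norm{y-x^*}_2$ whenever the load is at most $D$.
\end{Lem}

\begin{proof}
This is a known combination (\cite{KF}, remark 3.1). The function $E$ is convex, and its gradient has Lipschitz constant $\beta:=1+2D$. For such functions, Nesterov's method \cite{Nes} and the method of Kim and Fessler (\cite{KF}, theorem 6.1) are schemes of length $N$ with the respective guarantees
\[
E(x^N)-E(x^*)\leq\frac{2\beta\norm{x^0-x^*}_2^2}{(N+1)^2},\qquad\norm{F(x^N)}_2^2\leq\frac{4\beta\,(E(x^0)-E(x^*))}{(N+1)^2}.
\]
Run one after the other with $N=\lceil3\sqrt\beta\rceil$. The output $z$ satisfies $\norm{z-x^*}_2\leq\norm{F(z)}_2\leq\frac{\sqrt8}9\norm{y-x^*}_2$. Since $\frac{\sqrt8}9<\frac1e$, it suffices to repeat this $\lceil\ln(1/\eta)\rceil$ times.
\end{proof}

\begin{Lem}[Change of norm]\label{LemNewton}
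Let $z\in\mathcal{R}$, $H:=F'(z)$ and $\hat z:=z-H^{-1}F(z)$. Then
\[
\norm{\hat z-x^*}_q\leq\norm{F(z)}_2^{2/q}.
\]
\end{Lem}

\begin{proof}
We use $\abs{\sigma''}\leq\sigma'$, the property of the logistic function exploited in \cite{Bac}. For real $a,b$, it gives
\[
\abs{\sigma(b)-\sigma(a)-\sigma'(a)(b-a)}=\abs*{\int_a^b\sigma''(t)(b-t)\,dt}\leq(b-a)(\sigma(b)-\sigma(a)).
\]
We have $H(\hat z-x^*)=F(x^*)-F(z)-H(x^*-z)$. With $a_{ij}:=z_i-z_j$ and $b_{ij}:=x_i^*-x_j^*$, it follows from (\ref{basic}) that
\begin{align*}
\norm{\hat z-x^*}_1&\leq2\sum_{i<j}w_{ij}(b_{ij}-a_{ij})(\sigma(b_{ij})-\sigma(a_{ij}))\\
&=2\left(\langle F(z),z-x^*\rangle-\norm{z-x^*}_2^2\right)\leq\tfrac12\norm{F(z)}_2^2 .
\end{align*}
Next, let $\bar H$ be the mean of $F'$ over the segment from $x^*$ to $z$. Then $\hat z-x^*=(\bar H^{-1}-H^{-1})F(z)$. Both inverses are symmetric with eigenvalues in $[0,1]$, so $\norm{\hat z-x^*}_2\leq\norm{F(z)}_2$. H\"older's inequality $\norm v_q\leq\norm v_1^{2/q-1}\norm v_2^{2-2/q}$ finishes the proof.
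\end{proof}

It remains to approximate $\hat z$, which is a linear problem. We first do so without regard to $n$.

\begin{Lem}[Polynomials for all $n$]\label{LemFree}
There is a real polynomial $P$ of degree at most $CD^\alpha$ with $P(-1)=1$ and $\norm{P(\Lambda)}_q\leq\frac14$ for all $n$ and all $\Lambda\in\Lap(n,D)$.
\end{Lem}

\begin{proof}
Let $\Sigma:=\{re^{i\psi}\mid r\geq0,\ \abs\psi\leq\theta\}$ and $W:=\{\mu\in\Sigma\mid\abs\mu\leq2D\}$. Both sets are convex.

Step 1: We show that
\begin{equation}\label{resolvent}
\norm{(\mu I-\Lambda)^{-1}}_q\leq1/\dist(\mu,W)\qquad(\mu\notin W).
\end{equation}
For $a\in\mathbb{C}$, put $J(a):=\abs a^{q-2}a$, with $J(0):=0$. The derivative of $J$ at $a\neq0$ in the direction $b$ is $\frac q2\abs a^{q-2}(b-\sin\theta\cdot\bar b\,a/\bar a)$. The product of its conjugate with $b$ is a non-negative multiple of $1+\omega\sin\theta$ for some $\abs\omega=1$, and so it lies in $\Sigma$. For $q>1$, integration along a segment yields the inequality of \cite{LP},
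\[
(a-a')\cdot\overline{(J(a)-J(a'))}\in\Sigma\qquad(a,a'\in\mathbb{C}).
\]
For $q=1$, it follows by letting $q\downarrow1$. Now let $\norm v_q=1$. The functional $\ell(u):=\sum_iu_i\overline{J(v_i)}$ has norm $1$ on $\ell_q$, and $\ell(v)=1$. Furthermore,
\[
\ell(\Lambda v)=\sum_{i<j}a_{ij}(v_i-v_j)\overline{(J(v_i)-J(v_j))}\in W
\]
by (\ref{basic}). Hence $\norm{(\mu I-\Lambda)v}_q\geq\abs{\mu-\ell(\Lambda v)}\geq\dist(\mu,W)$, as claimed.

Step 2: Let $\delta:=\frac1{16}$ and $K:=\{\mu\mid\dist(\mu,W)\leq\delta\}$. Take $\chi$ as in remark \ref{RemTools} (\ref{Faber}). We show that
\begin{equation}\label{green}
\ln\abs{\chi(-1)}\geq\tfrac34(9D)^{-\alpha}.
\end{equation}
The function $g(\mu):=\operatorname{Re}((-\mu)^\alpha)$ is harmonic outside $\Sigma$. For $\theta\leq\psi\leq\pi$, we have $g(re^{\pm i\psi})=r^\alpha\sin(\alpha(\psi-\theta))$. The distance of $re^{\pm i\psi}$ from $\Sigma$ is $r\sin(\psi-\theta)$ if $\psi-\theta\leq\frac\pi2$, and $r$ otherwise. As $\alpha\leq1$, we get $g(\mu)\leq\dist(\mu,\Sigma)^\alpha$ in both cases.

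Consider the boundary of $\{\abs\mu<9D\}\setminus(\Sigma\cup K)$. On the part that lies in $\Sigma\cup K$, we have $g\leq\delta^\alpha\leq\frac14$ and $\ln\abs\chi\geq0$. On the circle $\abs\mu=9D$, we have $g\leq(9D)^\alpha$. There we also have $\ln\abs{\chi(\mu)}\geq\ln\frac{\abs\mu}{3D}>1$, by the maximum principle and the inclusion $K\subset\{\abs\mu<3D\}$. Hence $(9D)^\alpha\ln\abs\chi\geq g-\frac14$ on the boundary, and therefore inside. At $\mu=-1$, this is (\ref{green}).

Step 3: By (\ref{green}), there is an integer $N\leq CD^\alpha$ with $\abs{\chi(-1)}^N\geq259$. The Faber polynomial $f_N$ is real, since $K$ is symmetric about the real axis. Put
\[
u(\mu):=\frac{f_N(\mu)-f_N(0)}\mu,\qquad P:=\frac{u^2}{u(-1)^2}.
\]
Then $\abs{u(-1)}\geq256$, and $\abs{u(\mu)}\leq4/\abs\mu$ on $\partial K$. The curve $\partial K$ has distance at least $\delta$ from $0$. By convexity, its part in a disc of radius $r$ has length at most $2\pi r$. Summation over dyadic annuli gives $\int_{\partial K}\abs\mu^{-2}\abs{d\mu}\leq8\pi/\delta$. By Cauchy's formula and (\ref{resolvent}),
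\[
\norm{P(\Lambda)}_q\leq\frac1{2\pi}\cdot\frac1\delta\cdot\frac{16}{256^2}\cdot\frac{8\pi}\delta=\frac14 .\qedhere
\]
\end{proof}

\begin{Prp}[Polynomials for given $n$]\label{PrpPoly}
There is a real polynomial $P$ of degree at most $C\Phi_q$ with $P(-1)=1$ and $\norm{P(\Lambda)}_q\leq\eps$ for all $\Lambda\in\Lap(n,D)$.
\end{Prp}

\begin{proof}
If $R=D$, take the $\lceil L\rceil$-th power of the polynomial in lemma \ref{LemFree}. From now on let $R<D$, so that $LR^\alpha=\ln(n/\eps)$.

Put $m:=\lceil D/R\rceil$, $s:=1+1/D$ and $S:=I-\Lambda/D$. Then $1+1/R\leq s^m\leq e^2$. Since $S^m$ is symmetric and stochastic,
\[
\frac{I-S^m}{s^m-1}\in\Lap(n,R).
\]
Let $P_0$ be the polynomial of lemma \ref{LemFree} with $R$ in place of $D$, and write
\[
Q(t):=P_0\left(\frac{1-t}{s^m-1}\right)^{\lceil\ln(4/\eps)\rceil}=\sum_{j=0}^Nc_jt^j,\qquad1\leq N\leq CLR^\alpha .
\]
Then $Q(s^m)=1$ and $\norm{Q(S^m)}_q\leq\eps/4$. The case $n=2$ of the lemma shows that $\abs{P_0}\leq1$ on $[0,2R]$, so $\abs Q\leq1$ on $[-1,1]$. Remark \ref{RemTools} (\ref{Bern}) and Cauchy's estimate on the unit circle give $\abs{c_j}\leq e^N$.

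We now lower the degree of $Q(t^m)$. Let
\[
d:=\left\lceil\sqrt{2Nm\,(4N+\ln(8n/\eps))}\right\rceil,\qquad\tilde Q(t):=\sum_{j=0}^Nc_js^{jm}\pi_{jm,d}(t/s).
\]
Then $\deg\tilde Q\leq d\leq CLR^\alpha\sqrt{D/R}=C\Phi_q$. For $t\in[-s,s]$, remark \ref{RemTools} (\ref{Mono}) yields
\[
\abs{\tilde Q(t)-Q(t^m)}\leq(N+1)e^{3N}\cdot2e^{-d^2/(2Nm)}\leq\frac\eps{4n}.
\]
In particular, $\tilde Q(s)\geq\frac12$. Since $S$ is symmetric,
\[
\norm{\tilde Q(S)-Q(S^m)}_q\leq\sqrt n\,\norm{\tilde Q(S)-Q(S^m)}_2\leq\eps/4 .
\]
So $P(\mu):=\tilde Q(1-\mu/D)/\tilde Q(s)$ has the required properties.
\end{proof}

\begin{Thm}[Accelerated convergence]\label{ThmUp}
There is an absolute constant $C$ such that
\[
T_q(n,D,B,\eps)\leq C\left(\Phi_q+(2-q)\sqrt D\ln B\right)
\]
for all $1\leq q\leq2$, $n\geq2$, $D\geq1$, $B\geq1$ and $0<\eps\leq\frac1{10}$.
\end{Thm}

\begin{proof}
Write $\Delta:=\norm{y-x^*}_q$.

Step 1: Apply lemma \ref{LemEuclid} with $\eta:=\frac\eps4B^{q/2-1}$. This takes at most $C\sqrt D(L+(2-q)\ln B)$ steps, and $\sqrt DL\leq\Phi_q$. Let $z$ be the output, and let $H=I+\Lambda_z$ and $\hat z$ be as in lemma \ref{LemNewton}. Since $\norm{y-x^*}_2^2\leq B^{2-q}\Delta^q$, that lemma gives
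\[
\norm{\hat z-x^*}_q\leq\left(\eta^2B^{2-q}\right)^{1/q}\Delta\leq\tfrac\eps4\Delta .
\]

Step 2: Let $P$ be the polynomial of proposition \ref{PrpPoly} for the precision $\eps/4$. Its degree is $d\leq C\Phi_q$. As $P(-1)=1$, we can write
\begin{equation}\label{coeff}
P(\mu)=1-\sum_{j=0}^{d-1}b_j(1+\mu)^{j+1}.
\end{equation}
Put $r:=F(z)+H(y-z)=H(y-\hat z)$ and $x:=y-\sum_jb_jH^jr$. Then $x-\hat z=P(\Lambda_z)(y-\hat z)$, and hence
\[
\norm{x-x^*}_q\leq\tfrac\eps4\left(1+\tfrac\eps4\right)\Delta+\tfrac\eps4\Delta\leq\tfrac{3\eps}4\Delta .
\]

Step 3: We replace the products with $H$ by difference quotients, as is customary for Newton methods \cite{KK}. For $\tau>0$, let $H_\tau(v):=(F(z+\tau v)-F(z))/\tau$, and define
\begin{equation}\label{second}
v^0:=F(z)+H_\tau(y-z),\qquad v^{j+1}:=H_\tau(v^j),\qquad\tilde x:=y-\sum_{j=0}^{d-1}b_jv^j .
\end{equation}
The vectors $y-z$ and $v^j$ are linear combinations of earlier values of $F$, with fixed coefficients. So (\ref{second}) extends the scheme of step 1 by $d+1$ steps. From (\ref{basic}) and $\abs{\sigma''}\leq\frac14$, we obtain
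\[
\norm{H_\tau(v)}_\infty\leq(1+2D)\norm v_\infty,\qquad\norm{H_\tau(v)-Hv}_\infty\leq4D\tau\norm v_\infty^2 .
\]
Both $\norm{F(z)}_\infty$ and $\norm{y-z}_\infty$ are at most $2\sqrt n\norm{y-x^*}_\infty$. By induction on $j$, we get $\norm{v^j-H^jr}_\infty\leq A_j\tau\norm{y-x^*}_\infty^2$, where $A_j$ depends only on $j$, $n$ and $D$. Since $\norm{y-x^*}_\infty^2\leq B\Delta$, we can choose $\tau$, depending only on $q,n,D,B,\eps$, so small that $\norm{\tilde x-x}_q\leq\frac\eps4\Delta$. Then the output $\tilde x$ satisfies (\ref{goal}).
\end{proof}

\section{Properties}

We now show that the rate $\Phi_q$ cannot be improved.

\begin{Lem}[Layered Laplacians]\label{LemLayers}
Let $Q$ be a polynomial of degree at most $d$, where $d\geq1$. Assume that $\norm{Q(X)}_q\leq M$ for all $n'\leq e^{22d}$ and all $X\in\Lap(n',1)$. Then
\[
\abs{Q(-\delta)}\leq5M\exp(8\pi d\,\delta^\alpha)\qquad\text{for all }\delta>0 .
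\]
\end{Lem}

\begin{proof}
Write $b:=\sin\theta=\frac2q-1$ and
\[
Z:=\left\{2\kappa\,(\cosh s-\cosh(bs-it))\ \middle|\ 0\leq\kappa\leq\tfrac14,\ 0<s\leq1,\ t\in\mathbb{R}\right\}.
\]

Step 1: We show that $\abs Q\leq5M$ on $Z$. Fix $\kappa,s,t$, and let $\mu$ be the corresponding point of $Z$. Put $A:=e^{11d}$ and $\nu_j:=Ae^{2sj}$. For $0\leq j<4d$, form a layer of $N_j:=\lceil\nu_j\rceil$ indices. There are at most $8dAe^{8d}\leq e^{22d}$ indices in total. Join each index of layer $j$ to each index of layer $j+1$ with the weight $\kappa e^s\nu_j/(N_jN_{j+1})$, and let $X$ be the resulting Laplacian. On vectors that take a constant value $f_j$ on each layer $j$, it acts as the $4d\times4d$ matrix $Y$ with
\[
(Yf)_j=\frac{\nu_j}{N_j}(Y_0f)_j,\qquad(Y_0f)_j:=\kappa e^s(f_j-f_{j+1})+\kappa e^{-s}(f_j-f_{j-1}).
\]
Terms that refer to missing layers are omitted. The weights at any index sum to at most $2\kappa\cosh s\leq1$, so $\norm{Q(X)}_q\leq M$.

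The case $n'=2$ shows that $\abs Q\leq M$ on $[0,2]$. By remark \ref{RemTools} (\ref{Bern}) and Cauchy's estimate, the coefficients of $Q$ have modulus at most $4^dM$. We have $\norm Y_\infty,\norm{Y_0}_\infty\leq2$ and $\norm{Y-Y_0}_\infty\leq2/A$, so
\[
\norm{Q(Y)-Q(Y_0)}_\infty\leq4^dM\sum_{l=1}^d\frac{l\,2^l}A\leq\frac{16^dM}A\leq e^{-8d}M .
\]
Now take $f_j:=\exp(-2sj/q+itj)$. Then $e^{-8d}\leq\abs{f_j}\leq1$, and $(Y_0f)_j=\mu f_j$ except in the first and last layers. Hence $(Q(Y_0)f)_j=Q(\mu)f_j$ for $d\leq j<3d$, and for these $j$ we get
\[
\abs{(Q(Y)f)_j}\geq(\abs{Q(\mu)}-M)\abs{f_j}.
\]
For every layer, $N_j\abs{f_j}^q$ lies in $[A,2A]$. If $\abs{Q(\mu)}>M$, the bound $\norm{Q(X)}_q\leq M$ therefore implies $2dA\,(\abs{Q(\mu)}-M)^q\leq8dA\,M^q$. So $\abs{Q(\mu)}\leq5M$.

Step 2: We show that
\begin{equation}\label{region}
re^{\pm i\theta(1-\lambda)}\in Z\qquad\text{for }0<\lambda\leq1\text{ and }0\leq r\leq\lambda/4 .
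\end{equation}
Let $\psi:=\theta(1-\lambda)$. The set $Z$ is symmetric about the real axis. So it suffices to find $s\in(0,1]$ such that the curve $t\mapsto\cosh s-\cosh(bs-it)$ contains a point $re^{i\psi}$ with $r\geq\lambda/2$. If $\psi=0$, take $s=1$ and $t=\pi$.

Otherwise $0<\psi<\theta$. The curve is then an ellipse, which contains $re^{i\psi}$ exactly if
\[
\left(1+\frac{\sin^2\psi}{\sinh^2(bs)}\right)r^2-2r\cosh s\cos\psi+\sinh^2s-\sinh^2(bs)=0 .
\]
The discriminant is $4\cosh^2(bs)\,(1-\sin^2\psi\,\sinh^2s/\sinh^2(bs))$. It is non-negative if
\begin{equation}\label{meet}
\sin\psi\leq\frac{\sinh(bs)}{\sinh s}.
\end{equation}
In that case, the leading coefficient is at most $\coth^2s$. So the larger root is at least $\cos\psi\,\sinh^2s/\cosh s\geq\frac12s^2\cos\psi$.

Condition (\ref{meet}) holds for small $s$, because $\sin\psi<b$. Let $s\in(0,1]$ be maximal with (\ref{meet}). We have to check that $s^2\cos\psi\geq\lambda$. If $s=1$, this follows from $\cos\psi\geq1-2\psi/\pi\geq\lambda$. If $s<1$, then equality holds in (\ref{meet}), and $\theta<\frac\pi2$. The product formula for $\sinh$ gives
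\[
\sin\psi=b\prod_{j\geq1}\left(1-\frac{s^2\cos^2\theta}{\pi^2j^2+s^2}\right)\geq\sin\theta\cdot\left(1-\frac{s^2\cos^2\theta}6\right).
\]
Thus $\lambda\theta\cos\theta\leq\sin\theta-\sin\psi\leq\frac16\theta s^2\cos^2\theta$, and $\lambda\leq s^2\cos\theta\leq s^2\cos\psi$ as required.

Step 3: For $\abs\zeta\geq1$, define
\[
\Psi(\zeta):=-\frac\zeta{8\pi}\left(1-\frac1\zeta\right)^{1/\alpha}
\]
with the principal branch. Let $0<t\leq\pi$. From $1-e^{-it}=2\sin(t/2)\,e^{i(\pi-t)/2}$ and $1/\alpha=2-2\theta/\pi$, we see that $\Psi(e^{it})$ has argument $-\theta(1-t/\pi)$ and modulus at most $t/(4\pi)$. By (\ref{region}) and symmetry, $\Psi$ maps the unit circle into $Z$.

The function $Q(\Psi(\zeta))/\zeta^d$ is holomorphic for $\abs\zeta>1$, bounded, and continuous up to the unit circle. Hence $\abs{Q(\Psi(\zeta))}\leq5M\abs\zeta^d$. Choose a real $\zeta>1$ with $\Psi(\zeta)=-\delta$. Since $\alpha\geq\frac12$,
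\[
\ln\zeta\leq\zeta^{1/2}-\zeta^{-1/2}\leq\zeta^\alpha(1-1/\zeta)=(8\pi\delta)^\alpha\leq8\pi\delta^\alpha .\qedhere
\]
\end{proof}

\begin{Thm}[Optimality]\label{ThmLow}
There is an absolute constant $c>0$ such that
\[
T_q(n,D,B,\eps)\geq c\,\Phi_q
\]
for all $1\leq q\leq2$, $n\geq2$, $D\geq1$, $B\geq1$ and $0<\eps\leq\frac1{10}$. The bound holds even if (\ref{goal}) is only required for $y=0$ and $\norm{x^*}_\infty\leq1$.
\end{Thm}

\begin{proof}
Consider a scheme of length $T$ that meets this weaker requirement.

Step 1: We linearise. Let $\Lambda\in\Lap(n,D)$ have positive weights $a_{ij}$, so that its range is $\mathcal{R}$. Put $H:=I+\Lambda$. Given $v\in\mathcal{R}$, choose $u$ with $2\Lambda u=Hv$. For small $t>0$, take $k=1$ and
\[
p_{ij}:=2a_{ij}(1+t(u_i-u_j)).
\]
Then $w_{ij}=4a_{ij}$, so the load is at most $D$. The residual has the form $F_t(x)=F_0(x)-tHv$, where $F_0(0)=0$ and $F_0'(0)=H$. By the inverse function theorem, $x^*=tv+\mathcal{O}(t^2)$. Induction on $l$ shows that $x^*-x^l=tP_l(\Lambda)v+\mathcal{O}(t^2)$, where
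\[
P_0:=1,\qquad P_l(\mu):=1-(1+\mu)\sum_{j<l}\gamma_{lj}P_j(\mu).
\]
The polynomial $P:=P_T$ has degree at most $T$, and $P(-1)=1$. Letting $t\downarrow0$ in (\ref{goal}), we obtain $\norm{P(\Lambda)v}_q\leq\eps\norm v_q$ for $v\in\mathcal{R}$.

By continuity, this holds for all $\Lambda\in\Lap(n,D)$. It extends to complex vectors with sum zero: apply it to $\operatorname{Re}(e^{i\psi}v)$ and integrate the $q$-th powers over $\psi$. We use it for a Laplacian with a single non-zero weight, and for a block matrix $\Lambda\oplus\Lambda\oplus0$ with a vector $(f,-f,0)$. This gives
\begin{equation}\label{test}
\abs P\leq\eps\ \text{ on }[0,2D],\qquad\norm{P(\Lambda)}_q\leq\eps\ \text{ for }\Lambda\in\Lap(n',D),\ n'\leq n/2 .
\end{equation}
From here on, we only use (\ref{test}), $\deg P\leq T$ and $P(-1)=1$. Replacing $(P,T,\eps)$ by $(P^3,3T,\eps^3)$ does not decrease $\Phi_q$, so we may assume that $\eps\leq10^{-3}$.

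Step 2: We pass to the scale $R$ of (\ref{scale}). Remark \ref{RemTools} (\ref{Bern}) and $\arcosh(1+x)\leq\sqrt{2x}$ yield
\[
\abs{P(\mu)}\leq\eps\exp\left(T\sqrt{2\abs\mu/D}\right)\qquad(\mu\in\mathbb{C}).
\]
Put $\tau:=T\sqrt{8R/D}$ and $d:=\lceil2\tau\rceil$. Taking $\mu=-1$ shows that $\tau\geq2L$, so $4L\leq d\leq3\tau$. Write $P(R\zeta)=\sum_jc_j\zeta^j$. Cauchy's estimate on $\abs\zeta=4$ gives $\abs{c_j}\leq\eps e^\tau4^{-j}$, and hence
\[
\sum_{j>d}\abs{c_j}2^j\leq\eps e^\tau2^{-d}\leq\eps .
\]
Let $Q(\zeta):=\sum_{j\leq d}c_j\zeta^j$. Then $\abs{Q(-1/R)}\geq1-\eps$. For $X\in\Lap(n',1)$ with $n'\leq n/2$, we have $\norm X_q\leq2$ and $RX\in\Lap(n',D)$. So (\ref{test}) implies $\norm{Q(X)}_q\leq2\eps$.

Step 3: If $e^{22d}>n/2$, then $LR^\alpha\leq L+\ln n\leq24d$. Otherwise, lemma \ref{LemLayers} applies and gives
\[
1-\eps\leq10\eps\exp\left(8\pi dR^{-\alpha}\right).
\]
As $\eps\leq10^{-3}$, this implies $LR^\alpha\leq16\pi d$. In both cases, $LR^\alpha\leq C\tau$, and so $\Phi_q=LR^\alpha\sqrt{D/R}\leq CT$.
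\end{proof}

\begin{Kor}[Sharp rates]\label{KorSharp}
The following hold with absolute constants.
\begin{enumerate}[(i)]
\item For all values of the parameters, $c\,\Phi_q\leq T_q(n,D,B,\eps)\leq C(1+\ln B)\,\Phi_q$.
\item If $\ln B\leq\Phi_q/\sqrt D$, then $c\,\Phi_q\leq T_q(n,D,B,\eps)\leq C\,\Phi_q$.
\item For $B=4D$, which by (\ref{range}) covers the initial rating $0$ for every result of load at most $D$,
\[
c\,D^\alpha\ln(1/\eps)\leq\sup_{n\geq2}T_q(n,D,4D,\eps)\leq C\,D^\alpha\ln(1/\eps).
\]
\end{enumerate}
\end{Kor}

\begin{proof}
Parts (i) and (ii) follow from theorems \ref{ThmUp} and \ref{ThmLow}, since $\sqrt D\leq\Phi_q$. For (iii), note that $\sup_n\Phi_q=D^\alpha L$. Moreover, $2-q\leq2\sin\theta\leq4\pi(\alpha-\frac12)$, so $(2-q)\ln(4D)\leq CD^{\alpha-1/2}$.
\end{proof}

\begin{Exa}[Size of the gain]
Fix $\eps$, and start from the rating $0$. If $q=1$ and $\ln n$ is about $\sqrt D$, then both terms of (\ref{old}) are of order $D$, whereas the optimal length is of order $D^{3/4}$. If $q=\frac43$, then $\theta=\frac\pi6$. For all $n$ with $\ln n\geq\sqrt D$, the bound (\ref{old}) is again of order $D$, but $\mathcal{O}(D^{3/5})$ steps suffice.
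\end{Exa}

\begin{Def}[Zero-respecting sequences]
Following \cite{CDHS}, a sequence $x^0,x^1,\ldots\in\mathbb{R}^n$ is \emph{zero-respecting} if $x_i^l\neq0$ implies that $F(x^j)_i\neq0$ for some $j<l$. In particular, $x^0=0$.
\end{Def}

This covers every method that starts at $0$ and stays in the span of its residuals, however the coefficients are chosen. Examples are nonlinear conjugate gradients and Anderson acceleration. Separate step sizes for individual players are also allowed.

\begin{Thm}[Adaptive methods]\label{ThmAdapt}
Assume that $n\geq4\Phi_1^2$. Then there is a pair $(k,p)$ of load at most $D$, with $\norm{x^*}_\infty\leq1$, such that every zero-respecting sequence satisfies
\[
\norm{x^T-x^*}_1>\eps\norm{x^*}_1\qquad\text{for all }T\leq\Phi_1/40 .
\]
\end{Thm}

\begin{proof}
We prescribe the rating first and then choose the results. Here $\alpha=1$ and $\Phi_1=L\sqrt{DR}$. Put
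\[
\beta:=\frac{20}{\sqrt{DR}},\qquad\rho:=\frac{\beta(R-1)}2,\qquad a:=\beta+\rho,\qquad h:=\lceil L/\beta\rceil\leq\frac{\Phi_1}2 .
\]
Let $0<\delta\leq1$. For $0\leq j<h$, form a layer of $N_j:=\lceil e^{\rho j}\rceil$ players with the rating $\xi_j:=\delta e^{-aj}$. Layer $0$ consists of one player $o$. Form a second copy of these layers, with first player $o'$ and ratings $-\xi_j$. Since $\rho(h-1)\leq L(R-1)/2\leq\frac12\ln n$, we have used at most $4h\sqrt n\leq n$ players. The remaining players have no games and the rating $0$. We set $M_j:=\sum_{l=j}^{h-1}N_l\xi_l$ and note that
\begin{equation}\label{mass}
\delta e^{-\beta l}\leq N_l\xi_l\leq2\delta e^{-\beta l}.
\end{equation}

Let $k=1$. In each copy, the layers $j$ and $j+1$ contest
\[
W_j:=\frac{M_{j+1}}{\sigma(\xi_j-\xi_{j+1})-\frac12}
\]
points in total. These are spread evenly over the $N_jN_{j+1}$ pairs, and each pair shares its points equally. Finally, put $p_{oo'}:=M_0/\sigma(-2\delta)$ and $p_{o'o}:=0$. At the prescribed rating, the Elo map takes the value $(M_j-M_{j+1})/N_j=\xi_j$ on layer $j$ of the first copy, and the value $-\xi_j$ on layer $j$ of the second. So the prescribed rating is $x^*$.

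We check the load. By (\ref{mass}), $M_{j+1}\leq2\delta e^{-\beta j}/\beta$. We also have $\sigma(t)-\frac12\geq t/5$ on $[0,1]$ and $1-e^{-a}\geq\frac12\min\{a,1\}$. Together with $\beta\geq20/D$ and $\beta a\geq\beta^2R/2=200/D$, this gives
\[
W_j\leq\frac{20e^{\rho j}}{\beta\min\{a,1\}}\leq De^{\rho j}.
\]
So each player contests at most $2D$ points within his or her copy. As $p_{oo'}\to0$ for $\delta\to0$, the load is at most $D$ for small $\delta$.

For $i\notin\{o,o'\}$, we have $F(x)_i=0$ whenever $x$ vanishes at $i$ and at all opponents of $i$. By induction, $x^T$ vanishes on the layers $j\geq T$ of both copies. For $T\leq\Phi_1/40=L/(2\beta)$, we conclude from (\ref{mass}) that
\[
\frac{\norm{x^T-x^*}_1}{\norm{x^*}_1}\geq\frac{M_T}{M_0}\geq\frac{e^{-\beta T}-e^{-\beta h}}2\geq\frac{\sqrt\eps-\eps}2>\eps .\qedhere
\]
\end{proof}

\section{Computation}

\begin{Alg}[Accelerated self-justifying Elo]\label{Algo}
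The following procedure approximates the self-justifying rating in the $\ell_1$ norm.

Input: $k>0$, a competition result $p\neq0$, a precision $\eps_0>0$

Output: $x\in\mathcal{R}$ with $\norm{x-x^*}_1\leq\eps_0$
\begin{enumerate}[(1)]
\item Let $D$ be the maximum of $1$ and the load. Set $y:=0$, $B:=4D$, $q:=1$ and $\eps:=\min\{\frac1{10},\ \eps_0/\sum_{i,j}w_{ij}\}$.
\item Compute $z$ by the scheme of lemma \ref{LemEuclid} with $\eta:=\eps/(4\sqrt B)$.
\item With the coefficients $b_j$ of (\ref{coeff}) and the number $\tau$ from the proof of theorem \ref{ThmUp}, carry out (\ref{second}) and return $\tilde x$.
\end{enumerate}
\end{Alg}

\begin{proof}
By (\ref{range}), we have $\norm{y-x^*}_\infty\leq B$. The fixed point equation gives $\norm{x^*}_1\leq\sum_{i,j}w_{ij}$. So the assertion follows from (\ref{goal}).
\end{proof}

\begin{Kor}[Runtime]
Let $p$ have $m$ non-zero entries. Once the scalar coefficients, which depend only on $n$, $D$ and $\eps$, are known, algorithm \ref{Algo} takes
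\[
\mathcal{O}\left((n+m)\cdot\min\left\{DL,\ \sqrt{DL\ln(n/\eps)}+\sqrt D\ln D\right\}\right)
\]
arithmetic operations and evaluations of $\sigma$.
\end{Kor}

\begin{proof}
By theorem \ref{ThmUp}, the number of steps is $\mathcal{O}(\Phi_1+\sqrt D\ln(4D))$, which is at most a constant times the minimum above. One evaluation of $F$ costs $\mathcal{O}(n+m)$. The two methods in lemma \ref{LemEuclid} have recursive forms with a bounded number of vector operations per step (\cite{Nes}; \cite{KF}, section 6.3), and so does (\ref{second}).
\end{proof}

\end{document}
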